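# Globally Optimal Truncated L₂ Fitting under Gaussian Noise: Near-Linear Expected Time for Low-Dimensional Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does a guarantee of global optimality cost when the data are noisy? The known polynomial-time methods for fitting a $d$-parameter model to $n$ measurements under the truncated $L_2$-norm need time of order $n^d$ or more. We give a deterministic algorithm that is correct on every input, and analyze it on arbitrary measurements in $\mathbb R^m$ with Gaussian noise added to all coordinates. For a fixed analytic, non-degenerate residual on a compact domain, the expected number of arithmetic operations is $n^{\max(1,d/4)}$ if $m\le\max(d,4)$, and at most $n^{(d+3)/4}$ for any $m$. The omitted factors are polynomial in $\log n$, the number of output bits, and the inverses of the noise level, the threshold and the fraction of measurements that can be fitted individually. We do not assume a true model, an inlier rate or a well-separated optimum.

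This gives exact solutions in near-linear expected time for line fitting, planar rigid registration, stitching and planar motion. For Tukey's biweight the bound is near-linear whenever $d,m\le 8$, which covers triangulation, camera pose and homography estimation away from the singularities of their residuals.

## 1 Introduction

Outliers make geometric fitting non-convex, so a method that guarantees optimality has to rule out every competing solution. Enqvist, Ask, Kahl and Åström [1] showed that this can be done in polynomial time, by solving all subproblems with at most $d$ residuals. They singled out the truncated $L_2$-norm as the cost one would prefer to minimize. Their approach and its successors spend time $n^d$ or more, which is prohibitive already for a rotation and a few thousand correspondences.

Such bounds protect against measurements placed with unlimited precision, and real measurements are not placed that way. In this paper an adversary chooses all the data, inliers and outliers alike, and a small Gaussian error is then added. We show that the exponent drops from $d$ to about $d/4$, and further for losses that are smoother at the threshold; see Table 1. The noise is used only to bound the running time. The answer is guaranteed for every input.

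| Problem | $d$ | $m$ | Truncated $L_2$ | Smooth truncated $L_2$ | Tukey's biweight | Output |
|---|---|---|---|---|---|---|
| Line fitting | 2 | 2 | 1 | 1 | 1 | exact |
| Planar motion | 2 | 4 | 1 | 1 | 1 | exact |
| Rigid registration, 2D | 3 | 4 | 1 | 1 | 1 | exact |
| Stitching | 3 | 4 | 1 | 1 | 1 | exact |
| Triangulation | 3 | 5 | 9/8 | 1 | 1 | $b$ bits |
| Relative pose | 5 | 4 | 5/4 | 1 | 1 | $b$ bits |
| Absolute pose | 6 | 5 | 3/2 | 1 | 1 | $b$ bits |
| Rigid registration, 3D | 6 | 6 | 3/2 | 1 | 1 | exact |
| Fundamental matrix | 7 | 4 | 7/4 | 7/6 | 1 | $b$ bits |
| Homography | 8 | 4 | 2 | 4/3 | 1 | $b$ bits |

**Table 1.** The exponent of $n$ in the expected running time of Theorem 1. Enumerating subproblems has exponent at least $d$. The residuals and the restrictions on their domains are given in Sections 6–8.

The exponent $d/4$ comes from comparing two quantities. On a cube of side $t$, the truncated $L_2$ cost can be bounded with an error of about $nt^2$. The noise tilts the cost by a random slope of about $\sqrt n$. We prove that such a tilt leaves only about $n^{d/4}$ cubes in contention at every scale $t$, whatever the shape of the untilted cost. We then compute the bounds for these cubes together, without visiting each measurement for each cube.

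### 1.1 Related Work

The method in [1] handles losses with $j$ steps in time $O(j^dn^{d+1})$, and treats the truncated $L_2$-norm by approximation. In [2, 3] this norm is minimized exactly, by enumerating the $O(n^d)$ possible inlier sets. A related traversal for sums of truncated convex functions is given in [4]. For counting inliers, hardness in the dimension is proved in [5]. The closely related halfspace discrepancy problem needs time about $n^d$ under the affine degeneracy conjecture [6].

Semidefinite relaxations [7] often certify optimality, but they need not be tight [8]. Branch and bound [9, 10] always gives valid bounds and has recently been developed for truncated losses [11]. Its cost depends on how many boxes are nearly optimal. This number is known to be small around a non-degenerate minimum [12, 13], with constants that depend on the instance. We bound it without any assumption on the minima.

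Our input model is the smoothed analysis of Spielman and Teng [14]. Gaps between the best and second best solutions of perturbed discrete problems are studied in [15], and approximate learning against a smoothed benchmark in [16]. We know of no earlier smoothed bound with exponent below $d$ for the problems in Table 1.

Two of our tools have clear precursors. Lemma 1 combines Minty's change of variables for monotone operators [17] with the approximate monotonicity of near-optimal points under a random tilt, which is used in online learning [18]. The merging of similar constraints in Section 4 follows the approximate incidence counting of Aiger et al. [19, 20]. Here it is used to produce rigorous bounds.

## 2 Problem Formulation

Let $r(\theta,z)\ge0$ be the residual of a measurement $z\in\mathbb R^m$ for a model $\theta\in D$. Given a threshold $0<\epsilon\le1$ and an integer $k\ge1$, we consider

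$$\min_{\theta\in D}\sum_{i=1}^n\ell_k\big(r(\theta,z_i)\big),\qquad \ell_k(r)=\epsilon^{2k}-(\epsilon^2-r^2)_+^k, \tag{1}$$

where $x_+=\max(x,0)$. The loss $\ell_1(r)=\min(r^2,\epsilon^2)$ is the truncated $L_2$-norm. Up to scale, $\ell_2$ is the smooth truncated quadratic used in bundle adjustment [21], and $\ell_3$ is Tukey's biweight [22].

The domain $D$ is a disjoint union of finitely many closed unit cubes in $\mathbb R^d$. A compact set of models, such as $SO(3)$, is represented by one cube for each chart. The admissible measurements form a set $Z\subset\mathbb R^m$, which is a finite union of disjoint closed boxes with non-empty interior. A measurement outside $Z$, for instance outside the image, counts as an outlier for every model and is left out of all sums and index sets below. Put

$$g(\theta,z)=\epsilon^2-r(\theta,z)^2,\qquad g_i(\theta)=g(\theta,z_i),\qquad F(\theta)=\sum_i g_i(\theta)_+^k .$$

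Solving (1) is the same as maximizing $F$. We write $F^*$ for the maximum.

The *problem type* $(r,D,Z,k)$ is fixed, and $c,C$ denote positive constants that depend only on it. The type has *finite rank* if, on each cube of $D$, $r^2$ is a linear combination of finitely many fixed rational functions of $\theta$ without poles, with coefficients computable from $z$.

*Example 1 (Line fitting).* Here $z\in\mathbb R^2$ and $r=|\nu^Tz+\tau|$, with $\|\nu\|=1$ and $\tau$ in a bounded interval. The circle has rational charts, so this type has finite rank.

*Example 2 (Rigid registration).* Here $z=(x,y)$ and $r=\|y-Rx-\tau\|$, with $R$ a rotation and $\tau$ in a box. Rotations in two and three dimensions have rational charts, so the rank is again finite.

*Example 3 (Triangulation).* A measurement consists of a camera centre $x$ and a ray direction $u(y)$, where $u$ is a chart of the unit sphere. The residual is $r=\|u(y)-(\theta-x)/\|\theta-x\|\|$.

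**The data.** An adversary chooses $\bar z_1,\dots,\bar z_n\in\mathbb R^m$, $n\ge2$. The input is

$$z_i=\bar z_i+\sigma\xi_i, \tag{2}$$

where $0<\sigma\le1$ and the $\xi_i$ are independent standard Gaussian vectors. Let $\kappa$ be the fraction of indices for which $\bar z_i\in Z$ and $r(\theta,\bar z_i)\le\epsilon/2$ for some $\theta\in D$. The model $\theta$ may depend on $i$, so $\kappa$ is not an inlier rate. In Examples 1 and 2 we have $\kappa=1$ as soon as the $\bar z_i$ lie in $Z$ and the range of $\tau$ is large enough.

**The model of computation.** We count arithmetic operations, square roots and comparisons on real numbers. We assume that the Taylor coefficients of $r^2(\cdot,z)$ up to degree $K$ can be computed in $K^{O(1)}$ operations, as they can in all our examples. Bounds on the derivatives and the radius of convergence are part of the problem type.

We also use the following standard facts [23]. For $j$ polynomials of degree at most $K$ in a fixed number of variables, $(jK)^{O(1)}$ operations suffice to list their sign patterns on a cube. The same bound holds for maximizing one of them subject to weak sign constraints on the others, and for comparing two such maxima. Maximizers are returned as real algebraic points.

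## 3 Main Result

### 3.1 Main Theorem

We need some regularity. It concerns the problem type only, not the data.

**Condition 1.** *The function $r^2$ is real analytic in a neighbourhood of $D\times Z$, and:*

*(a) $\|\nabla_z r^2\|\ge c\,r$ wherever $r^2\le2$;*

*(b) for every $\theta\in D$, $v\in\mathbb R^d\setminus\{0\}$ and $\epsilon\in[0,1]$, the derivative of $g^k$ with respect to $\theta$ in the direction $v$ is a non-constant function of $z$ on each box of $Z$.*

Part (a) says that $r$ behaves like a distance. Part (b) says that every change of the model can be seen in some measurement.

**Theorem 1.** *Assume Condition 1. Put $h=2k+2$ and*

$$e=\begin{cases}\max(1,\;d/h)&\text{if } m\le\max(d,h),\\[1mm] 1+\dfrac{(d-1)(m-h)}{h(m-1)}&\text{otherwise.}\end{cases} \tag{3}$$

*For every input and every $b\ge1$, Algorithm 1 returns a point $\hat\theta$ with $F(\hat\theta)\ge F^*-2^{-b}$, in time polynomial in $n$ and $b$. If the type has finite rank, $\hat\theta$ is an exact solution to (1). For data of the form (2) with $\kappa>0$, the expected running time is at most*

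$$C\,n^{e}\left(\frac{b+\log n}{\sigma\epsilon\kappa}\right)^{C}.$$

The algorithm is deterministic and is not told $\sigma$ or $\kappa$. From now on, $X\lesssim Y$ means $X\le C\big((b+\log n)/(\sigma\epsilon\kappa)\big)^CY$.

The key to the proof is the following lemma. Call $\theta$ a $\Delta$-*maximizer* of a function if its value is within $\Delta$ of the maximum.

**Lemma 1.** *Let $B\subset\mathbb R^d$ be a cube of side at most 1, tiled by cubes of side $s$. Let $\mathcal K\subseteq\mathbb R^d$ be closed, and let $F_a(\theta)$ be continuous on $\mathcal K\times B$. Let $\eta>0$, $0<\lambda\le1$ and $L\ge 1$. Suppose that for all $a,a'\in\mathcal K$ and $\theta,\theta'\in B$,*

$$F_a(\theta)-F_a(\theta')-F_{a'}(\theta)+F_{a'}(\theta')=\eta\,(a-a')^TW(\theta-\theta') \tag{4}$$

*for some matrix $W$, which may depend on the four points, with $\|W\|\le L$ and $x^TWx\ge\lambda\|x\|^2$ for all $x$. Let $a$ be random with density at most $L\exp(-\lambda\|a\|^2/2)$. Let $N_a$ be the number of tiles that contain a $\Delta$-maximizer of $F_a$. Then*

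$$\mathbb E\big[N_a\mathbf 1_{a\in\mathcal K}\big]\le C_{d,L}\,\lambda^{-3d/2}\Big(1+\frac{\sqrt{\Delta/\eta}}{s}\Big)^d .$$

*Proof.* Place the centre of $B$ at the origin. Let $T_a$ be the union of the tiles counted by $N_a$, and for $y\in\mathbb R^d$ put

$$S_y=\{a\in\mathcal K: y-a\in T_a\}.$$

We first show that $S_y$ is small. Take $a,a'\in S_y$. There are $\Delta$-maximizers $\theta$ of $F_a$ and $\theta'$ of $F_{a'}$ within $\sqrt d\,s$ of $y-a$ and $y-a'$, respectively. Hence $\theta-\theta'=-(a-a')+w$ with $\|w\|\le2\sqrt d\,s$. The left-hand side of (4) is at least $-2\Delta$, so $x=\|a-a'\|$ satisfies

$$\lambda x^2\le2\sqrt d\,Ls\,x+2\Delta/\eta .$$

Thus $S_y$ has diameter at most $x_0=2\sqrt d\,Ls/\lambda+\sqrt{2\Delta/(\eta\lambda)}$, and volume at most $x_0^d$.

Every $a\in S_y$ has $\|a\|\ge\|y\|-\sqrt d$. Since $s^dN_a$ is the volume of $T_a$, Fubini's theorem gives

$$s^d\,\mathbb E\big[N_a\mathbf 1_{a\in\mathcal K}\big]=\int\mathbb P(a\in S_y)\,dy\le Lx_0^d\int \exp\!\Big(-\tfrac\lambda2\big(\|y\|-\sqrt d\big)_+^2\Big)dy\le C_{d,L}\,\lambda^{-d/2}x_0^d .\qquad\square$$

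The lemma applies, for example, to $F_a(\theta)=H(\theta)+\eta\,a^T\theta$ with an arbitrary continuous $H$. In our use of it, $H$ will contain the outliers and all the kinks of the loss.

### 3.2 An Algorithm

Put $\delta=\min(2^{-b-1},n^{-k})$. After subdividing and rescaling the cubes of $D$, we may assume that the Taylor series of $g(\cdot,z)$ converges geometrically on each cube, uniformly in $z$. On each cube we can therefore compute polynomials $\tilde g_i$ of degree $O(b+\log n)$ such that

$$|\tilde g_i^{\,k}-g_i^k|\le\delta/n\quad\text{and}\quad|(\tilde g_i)_+^k-(g_i)_+^k|\le\delta/n . \tag{5}$$

If the type has finite rank we take $\tilde g_i=g_i$ instead. These are polynomials of bounded degree divided by one fixed positive polynomial, and they are handled in the same way.

We subdivide $D$ dyadically. For a cube $Q$ of side $t$, the procedure in Section 4 partitions the indices into three sets. Throughout $Q$,

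$$g_i>0\ \ (i\in I_Q),\qquad g_i<0\ \ (i\in O_Q),\qquad |g_i|\le x_t\ \ (i\in U_Q), \tag{6}$$

where $x_t=Ct\log n$. The procedure returns $P_Q=\sum_{i\in I_Q}\tilde g_i^{\,k}$ and the number $|U_Q|$ of undecided indices. By bisection we find a number $V_Q$ within $\delta$ of $\max_QP_Q$. Then (5) and (6) give

$$V_Q-2\delta\ \le\ \max_QF\ \le\ V_Q+2\delta+|U_Q|\,x_t^k . \tag{7}$$

---

**Algorithm 1.** Certified Optimum Search

Start with the cubes of $D$ as candidates.

For $t=1,\tfrac12,\dots,2^{-\lceil\log_2n\rceil}$:

1. Compute the bounds (7) for all candidates.
2. Discard each candidate whose upper bound is below the largest lower bound.
3. Unless this is the last round, replace each survivor by its $2^d$ children.

On each remaining cube $Q$, maximize $P_Q+\sum_{i\in U_Q}(\tilde g_i)_+^k$ exactly. Return the best point found.

---

The final maximization lists the sign patterns of the $\tilde g_i$, $i\in U_Q$, and maximizes one polynomial for each pattern. Its cost is polynomial in $|U_Q|$, $b$ and $\log n$.

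A cube that contains a maximizer of $F$ is never discarded. The function maximized in the last step is within $\delta$ of $F$ on $Q$, and equals $F$ in the finite rank case. This proves the correctness claims of Theorem 1.

## 4 Computing the Bounds

Let $M(\theta,z)$ be the $m\times d$ matrix of mixed second derivatives of $g^k$ with respect to $z$ and $\theta$. We begin with two volume estimates.

**Lemma 2.** *There is a constant $\alpha>0$ such that for all $\theta\in D$, unit vectors $v$ and $x>0$,*

$$\operatorname{vol}\{z\in Z:|g(\theta,z)|\le x\}\le Cx/\epsilon^2,\qquad \operatorname{vol}\{z\in Z:\|M(\theta,z)v\|\le x\}\le Cx^\alpha .$$

*Proof.* The first claim is trivial if $x\ge\epsilon^2/2$. Otherwise Condition 1(a) gives $\|\nabla_zg\|\ge c\epsilon$ on the set in question. Divide $Z$ into $O(\epsilon^{-m})$ boxes whose sides are a small constant times $\epsilon$. If such a box meets the set, one partial derivative of $g$ has absolute value at least $c\epsilon$ throughout the box. Integrating along that coordinate shows that the box contributes at most $C\epsilon^{m-2}x$.

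For the second claim, let $\varphi=\|M(\theta,z)v\|^2$. It is analytic, and by Condition 1(b) it does not vanish identically in $z$ on any box. So each point $(\epsilon,\theta,v,z)$ has a neighbourhood on which some directional $z$-derivative of $\varphi$, of some order $j\ge0$, is bounded away from zero. Finitely many neighbourhoods suffice, by compactness. Those with $j=0$ contribute nothing for small $x$. For the others we use Fubini's theorem and the standard estimate [24]: if $|\varphi^{(j)}|\ge c$ on an interval, then $\{|\varphi|\le x^2\}$ has length at most $C_j(x^2/c)^{1/j}$. $\square$

Define

$$\omega(x)=1+\max_{\theta\in D}\#\{i:|g_i(\theta)|\le x\}.$$

**Lemma 3.** *Consider a family of dyadic cubes of side $t\ge1/(2n)$. Let $N_s$ be the number of dyadic cubes of side $s$ that contain a member of the family. Then $P_Q$ and $|U_Q|$, for partitions satisfying (6), can be computed for the whole family in time*

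$$\lesssim\ n+\sum_{s=t,2t,\dots,1}N_s\,\min\big\{\omega(Cs\log n),\ (s/t)^m\big\}. \tag{8}$$

*Afterwards, each $U_Q$ can be listed in time $\lesssim1+|U_Q|$.*

*Proof.* Choose a constant $L\ge1$ such that, for $\theta,\theta'$ in one cube of $D$ and $z,z'\in Z$,

$$|g(\theta,z)-g(\theta',z)|\le L\|\theta-\theta'\|_\infty,$$

$$|g(\theta,z)-g(\theta,z')-g(\theta',z)+g(\theta',z')|\le L\|\theta-\theta'\|_\infty\|z-z'\|_\infty. \tag{9}$$

We visit the ancestors of the given cubes from the top down. At each cube the undecided indices are grouped into *clusters*. A cluster stores a representative measurement, its size, the sum of $\tilde g_i^{\,k}$ over its members, and pointers to the clusters it was formed from. Initially all clusters are singletons and $P=0$. A cube $Q$ of side $s$ and centre $\theta_Q$ copies the clusters and the polynomial $P$ of its parent, and performs two steps.

*Merging.* Put $\zeta=t/s$. Divide the boxes of $Z$ into cells with sides between $c\zeta$ and $\zeta$, and divide $\mathbb R$ into intervals of length $t$. Merge the clusters whose representatives $z$ lie in the same cell and have $g(\theta_Q,z)$ in the same interval, and keep one of these representatives.

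By (9), the functions $g(\cdot,z)$ of merged representatives differ by at most $t+Ls\zeta=(1+L)t$ on $Q$. Summing over the levels, each $g_i$ differs from the function of its representative by at most

$$w=(1+L)(\lceil\log_2n\rceil+1)\,t$$

on $Q$.

*Deciding.* Put $x=Ls+w$. If a representative has $g(\theta_Q,z)>x$, all members of its cluster are positive on $Q$. We add the stored sum to $P$ and remove the cluster. If $g(\theta_Q,z)<-x$, all members are negative on $Q$ and we simply remove the cluster. The members of the remaining clusters satisfy $|g_i|\le2x\le Cs\log n$ on $Q$. For $s=t$ this proves (6).

It remains to count the clusters left at $Q$. There are at most $\omega(Cs\log n)$ of them. For the second bound, note that a cell containing a remaining representative lies in $\{|g(\theta_Q,\cdot)|\le x+C\zeta\}$. By Lemma 2, the number of such cells is $\lesssim(x+\zeta)/\zeta^m$. Within one cell, the values of the representatives span a range of length at most $C\min(x,\zeta)$. Since $\min(x,\zeta)\ge t$, they occupy at most $C\min(x,\zeta)/t$ intervals. The number of clusters is therefore

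$$\lesssim\frac{(x+\zeta)\min(x,\zeta)}{t\,\zeta^m}\le\frac{2x\zeta}{t\,\zeta^{m}}=\frac{2x}{s}\Big(\frac st\Big)^m\lesssim\Big(\frac st\Big)^m .$$

Both steps can be done by sorting, in time $\lesssim$ one plus the number of clusters of the parent. This gives (8). The members of a cluster are found by following pointers through $O(\log n)$ levels. $\square$

A cube never has more than $n$ clusters, and Algorithm 1 meets $O(n^d)$ cubes in each round. So on every input its running time is at most $C(nb)^{A}$, for a constant $A$ that depends only on the problem type.

## 5 Counting the Surviving Cubes

If $n$ is bounded, or if $\sigma\epsilon\kappa<n^{-c}$, Theorem 1 follows from the worst-case bound just noted. We therefore assume that $n$ is large and that $\sigma\epsilon\kappa\ge n^{-c}$ for a sufficiently small $c$.

We split the noise in two. The first part puts the measurements in general position, and the second part supplies the tilt. Choose, in this order and with suitable constants,

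$$\mu=c\kappa\epsilon^{2(d+m+k)},\qquad\gamma=c(\sigma\mu)^C,\qquad p=\text{the largest power of two below } c\mu\gamma^2,\qquad R_0=C\sqrt{\log n}.$$

We may assume $\mu\ge n^{-1/4}$. Put $\sigma_2=p/R_0$ and $\sigma_1=(\sigma^2-\sigma_2^2)^{1/2}\ge\sigma/2$, and write

$$z_i'=\bar z_i+\sigma_1\xi_i',\qquad z_i=z_i'+\sigma_2\xi_i'',$$

with independent standard Gaussian vectors $\xi_i',\xi_i''$. The inverses of $\mu,\gamma,p$ and $\sigma_2$ are all $\lesssim1$.

**Lemma 4.** *The following statements hold together on an event $\mathcal E$ of probability $1-O(n^{-A})$.*

1. *$F^*\ge12\mu n$.*
2. *$\omega(x)\lesssim nx$ for all $x\ge1/(2n)$.*
3. *At most $\mu n$ of the $z_i'$ are within $\gamma$ of the boundary of $Z$.*
4. *For every $\theta\in D$ and unit vector $v$, at most $\mu n$ indices have $z_i'\in Z$ and $\|M(\theta,z_i')v\|\le\gamma$.*
5. *$\|\xi_i''\|\le R_0$ for all $i$.*

*Proof.* Take a net of $D$ with mesh $c\epsilon^2$. By the definition of $\kappa$, some net point $\theta$ has $r(\theta,\bar z_i)^2\le\epsilon^2/3$ for at least $c\kappa\epsilon^{2d}n$ indices with $\bar z_i\in Z$. For each of them, with probability at least $c\epsilon^{2m}$, the point $z_i$ lies in $Z$ and within $c\epsilon^2$ of $\bar z_i$. In that case $g_i(\theta)\ge\epsilon^2/2$. A Chernoff bound gives item 1.

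The densities of $z_i$ and $z_i'$ are at most $C\sigma^{-m}$. By Lemma 2, for fixed $\theta$ and $x$ the count in the definition of $\omega$ has mean $\lesssim nx$. Apply a Chernoff bound for all $\theta$ in a net of mesh $1/n$ and all dyadic $x$ between $1/(2n)$ and a constant. Since $g$ is Lipschitz, item 2 follows.

By the choice of $\gamma$, each $z_i'$ is within $\gamma$ of the boundary with probability at most $\mu/2$. By Lemma 2, the event that $z_i'\in Z$ and $\|M(\theta,z_i')v\|\le2\gamma$ also has probability at most $\mu/2$. Chernoff bounds, over a net of pairs $(\theta,v)$ with mesh $c\gamma$, give items 3 and 4. This net has size polynomial in $n$. Item 5 is the Gaussian tail bound. $\square$

Let $N(s,\Delta)$ be the number of dyadic cubes of side $s$ that contain a $\Delta$-maximizer of $F$.

**Lemma 5.** *For all dyadic $s\le1$ and all $\Delta>0$,*

$$\mathbb E\big[N(s,\Delta)\mathbf 1_{\mathcal E}\big]\lesssim\Big(1+\frac{\min(1,\ \Delta^{1/2}n^{-1/4})}{s}\Big)^d .$$

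*Proof.* There are only $O(s^{-d})$ cubes of side $s$, so we may assume $\Delta\le\sqrt n$ and $s\le p$. Call the dyadic cubes of side $p$ *patches*. Their number is $\lesssim1$. For a patch $B$ with centre $\theta_B$, let $I$ be the set of indices such that $z_i'\in Z$, the distance from $z_i'$ to the boundary of $Z$ exceeds $\gamma$, and $g(\theta_B,z_i')\ge2\mu$. Call $B$ *rich* if $|I|\ge2\mu n$. This depends on the $z_i'$ only.

*Only rich patches matter.* Suppose that $\mathcal E$ holds and that $\theta\in B$ is a $\Delta$-maximizer of $F$. Then $F(\theta)\ge6\mu n$. The terms with $g_i(\theta)<3\mu$ contribute at most $3\mu n$, and every term is at most 1. So at least $3\mu n$ indices have $g_i(\theta)\ge3\mu$. We have $\|z_i-z_i'\|\le p\le\gamma$. By item 3 of Lemma 4, all but $\mu n$ of these indices have $z_i'$ inside $Z$, at distance more than $\gamma$ from the boundary. They satisfy $g(\theta_B,z_i')\ge3\mu-Cp\ge2\mu$. Thus $B$ is rich.

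It now suffices to fix points $z_i'$ that satisfy item 4 of Lemma 4, fix a rich patch $B$, and count the cubes in $B$ that contain a $\Delta$-maximizer of $F|_B$.

*Extracting the tilt.* Put $M_i=M(\theta_B,z_i')$ and

$$G=\frac1n\sum_{i\in I}M_i^TM_i .$$

For every unit vector $v$, at least $\mu n$ indices in $I$ have $\|M_iv\|>\gamma$. Hence the eigenvalues of $G$ lie between $2\lambda$ and $C$, where $\lambda=\mu\gamma^2/2$.

Project the Gaussian vector $(\xi_i'')_{i\in I}$ orthogonally onto the range of the linear map $a\mapsto(M_ia/\sqrt n)_{i\in I}$. This gives

$$\xi_i''=\xi_i^\perp+M_ia/\sqrt n\qquad(i\in I),$$

where $a$ is Gaussian with mean zero and covariance $G^{-1}$, and is independent of $\xi^\perp$. The density of $a$ is at most $C\exp(-\lambda\|a\|^2/2)$.

Condition on $\xi^\perp$ and on the $\xi_i''$ with $i\notin I$. The measurements are then functions $z_i(a)$, and the objective is a function $F_a$. The set

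$$\mathcal K=\{a:\|\xi_i^\perp+M_ia/\sqrt n\|\le R_0\text{ for all }i\in I\}$$

is closed and convex, and $\mathcal E$ implies $a\in\mathcal K$.

*Applying Lemma 1.* Let $a\in\mathcal K$, $\theta\in B$ and $i\in I$. Then $\|z_i(a)-z_i'\|\le p$, so $z_i(a)\in Z$ and $g(\theta,z_i(a))\ge2\mu-Cp>0$. Therefore

$$F_a(\theta)=H(\theta)+\sum_{i\in I}g(\theta,z_i(a))^k,$$

where $H$ does not depend on $a$. The matrix of mixed derivatives of the sum with respect to $a$ and $\theta$ is

$$\sigma_2\sqrt n\cdot\frac1n\sum_{i\in I}M_i^TM(\theta,z_i(a))=\sigma_2\sqrt n\,(G+E),\qquad\|E\|\le Cp\le\lambda .$$

The function $H$ cancels in the left-hand side of (4). Integrating the mixed derivative over the segments from $a'$ to $a$ and from $\theta'$ to $\theta$ gives (4) with $\eta=\sigma_2\sqrt n$. The matrix $W$ is an average of matrices $G+E$, so $\|W\|\le C$ and $x^TWx\ge\lambda\|x\|^2$.

Since $1/\lambda\lesssim1$ and $1/\eta\lesssim n^{-1/2}$, Lemma 1 gives the claimed bound for the patch $B$. Summing over the patches completes the proof. $\square$

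*Proof (Theorem 1).* Correctness and the worst-case bound were shown above. The complement of $\mathcal E$ contributes $O(b^A)$ to the expected time, so we work on $\mathcal E$.

Consider the round with side $t$. By item 2 of Lemma 4 we have $|U_Q|\lesssim nt$. Also $\delta\le n^{-k}\lesssim nt^{k+1}$. Hence the two bounds in (7) differ by at most $\Delta_t/2$, for a deterministic number

$$\Delta_t\lesssim nt^{k+1}.$$

Some candidate contains a maximizer, so the largest lower bound is at least $F^*-\Delta_t/2$. It follows that every survivor contains a $\Delta_t$-maximizer of $F$.

Put $\nu=n^{1/h}$. We claim that

$$\min(1,\ \Delta_t^{1/2}n^{-1/4})\lesssim\min(1,\nu t).$$

This is trivial if $t\ge1/\nu$. If $t<1/\nu$, then

$$\Delta_t^{1/2}n^{-1/4}\lesssim t\,n^{1/4}t^{(k-1)/2}\le t\,n^{1/4-(k-1)/(2h)}=\nu t .$$

The candidates in a round are the children of the previous survivors. So Lemma 5 bounds the numbers $N_s$ in (8):

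$$\mathbb E[N_s\mathbf 1_{\mathcal E}]\lesssim u^d,\qquad u=\max\big\{1,\ \min(1,\nu t)/s\big\}\in[1,\nu].$$

If $u=1$, the corresponding term of (8) has expectation $\lesssim n$. Otherwise $s\le1/u$ and $s/t\le\nu/u$, so its expectation is

$$\lesssim u^d\min\{n/u,\ (\nu/u)^m\}.$$

Write $u=n^x$ with $0\le x\le1/h$. The exponent of $n$ is then

$$\min\{\,1+(d-1)x,\ \ m/h+(d-m)x\,\}. \tag{10}$$

If $m\le d$, the second entry is at most $d/h$. If $d<m\le h$, it is at most 1. If $m>\max(d,h)$, the first entry is non-decreasing, the second is decreasing, and they meet at $x=(m-h)/(h(m-1))$. In all three cases (10) is at most $e$. Taking $x=1/h$ shows in particular that $d/h\le e$.

There are $O(\log n)$ rounds, each with $O(\log n)$ terms in (8). Computing $V_Q$ costs $\lesssim1$ per candidate. In the last round $|U_Q|\lesssim1$, so the final maximization also costs $\lesssim1$ per cube. The expected number of candidates in a round is $\lesssim\nu^d\le n^e$. This completes the proof. $\square$

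The first entry of (10) does not rely on merging. Thus $e\le1+(d-1)/h$ for every $m$, and this exponent is achieved even when each cube just keeps a list of its undecided measurements. For the truncated $L_2$-norm it equals $(d+3)/4$.

## 6 Application I: Triangulation and Camera Pose

The following lemma verifies Condition 1 in all our applications. We write $\tilde y=(y,1)$, and $\partial_v$ for the derivative with respect to $\theta$ in the direction $v$.

**Lemma 6.** *Let $z=(x,y)$, and let $\pi(\theta,x)$ be analytic in a neighbourhood of its domain. Suppose that $r$ has one of the following forms:*

*(i) $r=\|y-\pi\|$;*

*(ii) $r=\|u(y)-\pi\|$, where $\|\pi\|=1$ and $u$ is an analytic chart of the unit sphere;*

*(iii) $r=|\pi^T\tilde y|$, where $y\in\mathbb R^2$ and $\pi_1^2+\pi_2^2=1$.*

*Suppose also that, for every $\theta$ and $v\ne0$, the function $\partial_v\pi(\theta,\cdot)$ does not vanish identically on any box of $Z$. Then Condition 1 holds for every $k\ge1$.*

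*Proof.* In cases (i) and (iii), $\|\nabla_yr^2\|=2r$. In case (ii), $r^2\le2$ means that the angle between $u$ and $\pi$ is at most $90^\circ$, and then $\|\nabla_yr^2\|\ge cr$. This proves (a).

For (b), fix $x$ with $\partial_v\pi\neq0$. As a function of $y$, the derivative $\partial_vg^k=-kg^{k-1}\partial_vr^2$ extends analytically to the whole space, or in case (ii) to the whole sphere. In the three cases, $\partial_vr^2$ equals

$$-2(y-\pi)^T\partial_v\pi,\qquad-2u^T\partial_v\pi,\qquad2(\pi^T\tilde y)(\partial_v\pi^T\tilde y).$$

Each of these vanishes where $r=0$, but not identically. Nor does $g$ vanish identically. So $\partial_vg^k$ is non-constant, and by analyticity it is non-constant on every open set. $\square$

For triangulation, take the angular residual of Example 3 and assume that the admissible camera centres lie outside the search region. This is case (ii) with $\pi=(\theta-x)/\|\theta-x\|$. We have $\partial_v\pi=0$ only when $x$ is on the line through $\theta$ with direction $v$, so the lemma applies.

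With $d=3$ and $m=5$, the exponent is $9/8$ for the truncated $L_2$-norm and 1 for $k\ge2$. If the camera centres are confined to a known analytic surface, such as the ground, and are perturbed within it, then $m=4$. In that case the exponent is 1 for the truncated $L_2$-norm as well.

For absolute pose, $x$ is a scene point and $\pi=X/\|X\|$ with $X=Rx+\tau$. We assume $X\ne0$ on $D\times Z$. A non-zero $v$ gives $\partial_vX=\Omega X+w$, with $\Omega$ skew-symmetric and $(\Omega,w)\neq0$. If $\partial_v\pi$ vanished on an open set, then $(\Omega X+w)\times X$ would be the zero polynomial in $X$. Its linear part gives $w=0$. Its quadratic part, together with $\Omega X\perp X$, gives $\Omega=0$. So the lemma applies, with $d=6$ and $m=5$.

## 7 Application II: Stitching and Registration

For stitching, let $x$ and $y$ be calibrated image points, put $u(y)=\tilde y/\|\tilde y\|$, and take

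$$r=\|u(y)-Ru(x)\|,\qquad R\in SO(3).$$

This is case (ii) of Lemma 6, since a non-zero infinitesimal rotation fixes only one axis. The function $r^2$ is affine in the entries of $R$. Four rational charts cover $SO(3)$: set one quaternion coordinate to 1 and let the others range over $[-1,1]$. So the type has finite rank. Every single correspondence is fitted exactly by some rotation, so $\kappa=1$ when the $\bar z_i$ lie in $Z$.

Here $d=3$ and $m=4$. For fixed $\sigma$ and $\epsilon$, the exact truncated $L_2$ optimum is thus found in expected time $n(\log n)^{O(1)}$.

Rigid registration is case (i) with $\pi=Rx+\tau$, whose derivative in any direction is a non-zero affine function of $x$. We get $(d,m)=(3,4)$ in the plane and $(6,6)$ in space, with exact output in both cases.

For homographies, let $\pi$ be the image of $x$ under an invertible matrix $H$. Let $D$ consist of charts of such matrices up to scale, on which no admissible $x$ is sent to infinity. If $\partial_v\pi$ vanishes on an open set, then $(\partial_vH)\tilde x$ is parallel to $H\tilde x$ for all $\tilde x$. For a matrix of rank at least two, this forces $\partial_vH$ to be a multiple of $H$, and hence $v=0$. So case (i) applies, with $(d,m)=(8,4)$.

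## 8 Application III: Planar Motion and Relative Pose

Line fitting is case (iii) of Lemma 6, with $\pi=(\nu,\tau)$ and no variable $x$.

For planar motion, rectify both images so that their image planes are parallel to the plane of motion. Let $R$ be the rotation in that plane, and $\nu$ a unit normal to the translation. The distance from $y$ to the epipolar line of $x$ is

$$r=|\nu^Ty-\nu'^Tx|,\qquad\nu'=R^T\nu .$$

The pair $(\nu,\nu')$ ranges over a torus. This residual differs from the two-view error in the original images used in [1], and it does not enforce positive depths. It is case (iii) with $\pi=(\nu,-\nu'^Tx)$, and $\partial_v\pi$ clearly does not vanish identically.

The type has finite rank. Choosing $\nu\perp y$ and $\nu'\perp x$ shows that $\kappa=1$ when the $\bar z_i$ lie in $Z$. Since $(d,m)=(2,4)$, we again obtain the exact optimum in near-linear expected time.

For general relative pose, let $r$ be the distance from $y$ to the line $E\tilde x$. Here $E$ ranges over charts of the essential or the fundamental matrices up to scale. We assume that the first two coordinates of $E\tilde x$ never vanish together on $D\times Z$. In particular, the epipole must stay outside the admissible part of the first image. Since $E$ has rank two, the argument for homographies shows that case (iii) applies. This gives $(d,m)=(5,4)$ and $(7,4)$, respectively.

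## 9 Concluding Discussion

We have shown that, under Gaussian noise, guaranteed optimality for truncated losses costs far less than an enumeration of subproblems. We end with the limits of the result.

*What is assumed.* The bound is an expectation over noise in every coordinate of every measurement, including the camera centres in triangulation. The adversary chooses the data before the noise is drawn. The residual must be analytic on the search domain, so the search cannot pass through a camera centre or let an epipole enter the image. No improvement in the worst case is claimed.

*Constants.* The dependence on $1/\sigma$ and $1/\epsilon$ is polynomial, but we have not tried to keep its degree small, and it grows with $d$. The result concerns asymptotic complexity, and we report no experiments.

*The choice of loss.* The exponent $d/(2k+2)$ decreases as the loss becomes smoother at the threshold. Piecewise constant losses are not covered, because a measurement well inside the threshold then exerts no pull on the model, and the tilt in Lemma 5 disappears. For this analysis, it is important not to replace the truncated $L_2$-norm by a staircase.

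*Higher dimensions.* For the truncated $L_2$-norm our bound is superlinear when $d>4$. We do not know whether an algorithm that is always correct can do better than $n^{d/4}$ in that range.

*Multiple models.* Fitting several models at once introduces kinks where two models explain a measurement equally well. These kinks can be degenerate, so Theorem 1 does not apply as it stands. Extending it to this case is a natural next step.
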